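# How Rarely Can Agents Communicate? Sharp Thresholds in the Central Limit Theorem for Unified Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Ma and Eun proved a central limit theorem (CLT) for unified distributed SGD (UD-SGD) with Markovian sampling. They assume bounded iterates and a communication interval $K$ that is bounded or grows very slowly. We determine how fast $K$ may grow, and what happens when it grows faster. For step sizes $\gamma_n\propto n^{-a}$ with any $a\in(0,1]$, the CLT holds whenever $K=o(\gamma_n^{-1/2})$. This condition is also necessary for every agent whose own gradient does not vanish at the optimum. At $K\asymp\gamma_n^{-1/2}$, the limit acquires an explicit mean that depends on the network. At a second threshold, $K\asymp\gamma_n^{-2/3}$, the randomness of the network adds an explicit covariance, which dominates the sampling noise for longer intervals. Around the noise-free trajectory, the original CLT holds almost up to $K\asymp\gamma_n^{-1}$, where consistency fails. We also prove that the iterates are bounded under a growth condition on the losses.

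## 1 Introduction

Consider $N$ agents who jointly minimize $f=\frac1N\sum_if_i$, where $f_i(\theta)=\mathbb E_{X\sim\pi_i}F_i(\theta,X)$ and $\theta\in\mathbb R^d$. Agent $i$ sees its data only along a Markov chain $(X^i_n)$. In UD-SGD, each agent takes a gradient step, and the results are mixed by a doubly stochastic matrix $W_n$:

$$\theta^i_n=\sum_{j=1}^NW_n(i,j)\big(\theta^j_{n-1}-\gamma_n\nabla F_j(\theta^j_{n-1},X^j_n)\big).\tag{1}$$

Between aggregations, $W_n=I$. We write $K_{\tau_n}$ for the length of the communication interval containing time $n$. Decentralized SGD and local SGD are special cases.

Hu, Ma and Eun [1, Theorem 3.3] showed that the average $\theta_n=\frac1N\sum_i\theta_n^i$ satisfies

$$\gamma_n^{-1/2}(\theta_n-\theta^*)\Rightarrow\mathcal N(0,V).\tag{2}$$

Here $V$ is a sum of one term per agent and does not depend on the network.

**Limitations of the Existing CLT:** For $\gamma_n=n^{-a}$ with $\frac12<a<1$, the result of [1] needs bounded intervals. Growing intervals need $\gamma_n=1/n$, regularity conditions on the schedule, and $K_{\tau_n}=o(n^{1/(2L+2)})$, where $L$ is the smoothness constant. This exponent tends to zero as $L$ grows. Boundedness of the iterates is assumed, and proving it is listed there as an open problem.

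**Related Work:** For i.i.d. data and exact averaging, Li et al. [2] prove a CLT for time-averaged local SGD with growing intervals. Their main growth condition corresponds to the one in our Theorem 3.2(iii). Levin et al. [3] give moment and Berry–Esseen bounds for the last iterate of linear stochastic approximation, also with i.i.d. data, exact averaging and growing intervals. Their heterogeneity term has order $\gamma K$, so the scale $\gamma^{-1/2}$ is already visible in their upper bounds. Gaussian approximations on decentralized networks appear in [4, 5].

For constant step sizes, first-order bias expansions are known for FedAvg [6] and decentralized SGD [7]. Our mean shift is their counterpart for (1). The network can also affect the limit when its matrices are not doubly stochastic [8], or when the number of agents grows [9]. The effect found here needs neither. Boundedness is known for distributed recursions with martingale noise [10], and for a single agent with Markovian noise [11].

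| Reference | Sampling | Aggregation | Intervals | Result |
|---|---|---|---|---|
| [2] | i.i.d. | exact average | growing | CLT for time averages |
| [3] | i.i.d. | exact average | growing | Berry–Esseen, linear problems |
| [5] | i.i.d. | gossip | constant | Berry–Esseen |
| [1] | Markov | random gossip | bounded, or $o(n^{1/(2L+2)})$ if $a=1$ | CLT, boundedness assumed |
| This paper | Markov | random gossip | up to $o(1/(\gamma_n\log n))$ | exact threshold, limits beyond it, boundedness |

**Contributions:**

- We prove (2) under $K_{\tau_n}=o(\gamma_n^{-1/2})$, for arbitrary schedules and all $a\in(0,1]$, together with a converse (Theorem 3.2).
- We show that $V$ describes the fluctuations around the noise-free trajectory for far longer intervals (Theorem 3.3).
- For $K_{\tau_n}\sim\kappa n^b$, we find the limit law for every $0<b<a$. It changes at $b=a/2$ and at $b=2a/3$ (Theorem 3.4).
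- We prove almost sure boundedness under a checkable condition, without convexity (Theorem 3.1).

## 2 Preliminaries

**Basic Notations:** Let $J=\mathbf 1\mathbf 1^T/N$. For $\mathbf v=(v^1,\dots,v^N)\in(\mathbb R^d)^N$, put $\langle\mathbf v\rangle=\frac1N\sum_iv^i$ and $\mathbf v^\perp=(I-J)\mathbf v$. An $N\times N$ matrix $W$ acts on such vectors as $W\otimes I_d$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_p$ for its $L^p$ norm.

**Model Description:** The vector $\Theta_n=(\theta_n^i)_i$ follows (1) from a deterministic $\Theta_0$. Fix deterministic times $0=n_0<n_1<\cdots$. Aggregations occur at $n_1,n_2,\dots$, and $W_n=I$ at all other times. Put $\mathcal I_l=(n_{l-1},n_l]$ and $K_l=n_l-n_{l-1}$, and define $\tau_n$ by $n\in\mathcal I_{\tau_n}$.

**Assumption 2.1 (Losses).** Each $\nabla F_i(\cdot,x)$ is $L$-Lipschitz. The function $f$ is $C^2$ near a critical point $\theta^*$, and $H=\nabla^2f(\theta^*)\succ\mu I$ with $\mu>0$.

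**Assumption 2.2 (Sampling).** The $(X^i_n)_{n\ge0}$ are independent irreducible Markov chains on finite sets, with stationary laws $\pi_i$.

The chains may be periodic, so cyclic passes through the data are included.

**Assumption 2.3 (Step size and intervals).** We have $\gamma_n=\gamma_\star n^{-a}$ with $\gamma_\star>0$ and $a\in(0,1]$. If $a=1$, then $\gamma_\star\mu>1/2$. Moreover, $\gamma_nK_{\tau_n}\log n\to0$.

We measure the step size accumulated between aggregations by

$$h_n=\sup_{m\ge1}\gamma_{\max(m,n)}K_{\tau_m},$$

which is a monotone envelope of $\gamma_nK_{\tau_n}$.

**Assumption 2.4 (Communication).** The $W_{n_l}$ are doubly stochastic, mutually independent, and independent of the chains. For some $\lambda\in(0,1)$ and all $l$, we have $\|\mathbb E[W_{n_l}^TW_{n_l}]-J\|\le\lambda$.

This is the communication model of [1]. Assumptions 2.1–2.4 are in force throughout.

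**Asymptotic Covariance Matrix:** Let

$$U_i=\lim_n\frac1n\operatorname{Cov}\Big(\sum_{k=1}^n\nabla F_i(\theta^*,X^i_k)\Big),\qquad U=\frac1{N^2}\sum_iU_i.$$

Call $c\ge0$ *admissible* if $a<1$ or $c<\gamma_\star\mu$. Every $c\in[0,a/2]$ is admissible. For admissible $c$, put

$$H_{[c]}=H-\mathbb 1_{\{a=1\}}\frac c{\gamma_\star}I,\qquad \mathcal V_c(A)=\int_0^\infty e^{-tH_{[c]}}Ae^{-tH_{[c]}}\,dt.$$

The limiting covariances in [1] are $V=\mathcal V_{a/2}(U)$ and $V'=H^{-1}UH^{-1}$.

## 3 Asymptotic Analysis of UD-SGD

**Almost Sure Convergence:** Put $G(\theta)=1+\max_{i,x}\|\nabla F_i(\theta,x)\|$.

**Theorem 3.1.** *The following hold almost surely.*

*(i) If $(\theta_n)$ is bounded, then $\Theta_n^\perp\to0$.*

*(ii) If $f$ is coercive and $G\le\Lambda\|\nabla f\|$ outside a ball for some constant $\Lambda$, then $\sup_n\|\Theta_n\|<\infty$.*

*(iii) Under the conditions of (ii), if $f$ has finitely many critical points, then all agents converge to a common critical point.*

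The conditions of (ii) hold whenever $\theta^T\nabla f(\theta)\ge c\|\theta\|^2-C$ with $c>0$. This covers every strongly convex $f$, even when the $F_i$ are nonconvex. It also covers every loss that is the sum of an $L_2$ penalty and a term with bounded gradient. The proof is in Appendix B.

**Central Limit Theorem:** Let $\mathcal E=\{\theta_n^i\to\theta^*\text{ for all }i\}$. By Theorem 3.1(i), this event equals $\{\theta_n\to\theta^*\}$ up to a null set. As in [1], we suppose $\mathbb P(\mathcal E)>0$ and state limits under $\mathbb P(\cdot\mid\mathcal E)$. For strongly convex $f$, Theorem 3.1 gives $\mathbb P(\mathcal E)=1$. Write $\bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k$.

**Theorem 3.2.**

*(i) If $K_{\tau_n}=o(\gamma_n^{-1/2})$, then (2) holds, and $\gamma_n^{-1/2}(\theta^i_n-\theta^*)\Rightarrow\mathcal N(0,V)$ for every $i$.*

*(ii) Conversely, suppose that for some $i$ with $\nabla f_i(\theta^*)\ne0$, the sequence $\gamma_n^{-1/2}(\theta^i_n-\theta^*)$ converges in distribution. Then $K_{\tau_n}=o(\gamma_n^{-1/2})$.*

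*(iii) Suppose that $\frac12<a<1$, that $K_{\tau_n}=o(n^{a-1/2})$, and that $\nabla f(\theta)=H(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$. Then $\sqrt n(\bar\theta_n-\theta^*)\Rightarrow\mathcal N(0,V')$.*

The proof is in Appendix C. The expansion in (iii) is also implicit in [1], whose proof applies a theorem of Fort [12] for twice differentiable mean fields.

For $a=1$, part (i) replaces the exponent $1/(2L+2)$ by $1/2$. For $\frac12<a<1$, the number of aggregations up to time $n$ falls from order $n$ to any order above $n^{1-a/2}$.

**Remark 1.** The proof of (ii) does not use the restriction on $K_{\tau_n}$ in Assumption 2.3. It also shows that $\mathbb P(\mathcal E)=0$ if $\gamma_nK_{\tau_n}\not\to0$ and some $\nabla f_i(\theta^*)\ne0$. So that restriction is necessary up to its logarithm.

**Fluctuations Around the Noise-Free Trajectory:** Take a closed ball centered at $\theta^*$ on which

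$$\|\nabla f(\theta)-H(\theta-\theta^*)\|\le(\lambda_{\min}(H)-\mu)\|\theta-\theta^*\|.$$

Let $\Pi$ be the projection onto this ball, and put $\psi_i(\theta)=\nabla f_i(\Pi\theta)+H(\theta-\Pi\theta)$. Using the same matrices as in (1), define

$$y^i_n=\sum_jW_n(i,j)\big(y^j_{n-1}-\gamma_n\psi_j(y^j_{n-1})\big),\qquad y_0^i=\theta^*.$$

This trajectory does not depend on the samples. It converges to $\theta^*$ almost surely (Lemma D.1), so it eventually uses the exact gradients $\nabla f_i$.

**Theorem 3.3.** *If each $f_i$ is $C^2$ near $\theta^*$, then $\gamma_n^{-1/2}(\theta^i_n-y^i_n)\Rightarrow\mathcal N(0,V)$ for every $i$. The same holds for the average over agents. In particular, if all $\nabla f_i(\theta^*)$ vanish, then (2) holds with no further restriction on the intervals.*

The proof is in Appendix D.

**Impact of the Network:** To describe $\theta_n$ beyond the threshold, we consider regular schedules.

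**Assumption 3.A.** We have $K_{\tau_n}\sim\kappa n^b$ with $\kappa>0$ and $0<b<a$. The $W_{n_l}$ are identically distributed. Each $f_i$ has a Lipschitz Hessian near $\theta^*$.

Under this assumption, $h_n\sim\gamma_\star\kappa n^{b-a}$. Put

$$g=(\nabla f_i(\theta^*))_i,\qquad \mathcal H\mathbf v=\frac1N\sum_i\nabla^2f_i(\theta^*)v^i,\qquad \bar W=\mathbb EW_{n_1},\qquad Q=\bar W-J.$$

Jensen's inequality gives $\|Q\|\le\sqrt\lambda$. Starting from $Z_0=0$ and $w_0=0$, define

$$Z_n=W_n(Z_{n-1}-\gamma_ng),\qquad w_n=w_{n-1}-\gamma_n(Hw_{n-1}+\mathcal HZ_{n-1}),\qquad\beta_n=\mathbb Ew_n.\tag{3}$$

The deterministic sequence $\beta_n$ is computed by replacing each $W_{n_l}$ with $\bar W$ in (3).

Let $W'_0,W'_1,\dots$ be independent copies of $W_{n_1}$, and let $S=g+W_1'g+W_1'W_2'g+\cdots$. The series converges in $L^4$ by Lemma A.1. Define

$$\Sigma=\operatorname{Cov}\big(\mathcal H(I-Q)^{-1}(W_0'-\bar W)S\big).$$

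Whenever the exponents are admissible, define also

$$\beta=\tfrac12H_{[a-b]}^{-1}\,\mathcal H(I+Q)(I-Q)^{-1}g,\qquad V_{\rm net}=\mathcal V_{3(a-b)/2}(\Sigma).$$

**Theorem 3.4.** *Under Assumption 3.A, the following limits hold.*

| Range | Statistic | Limit in distribution |
|---|---|---|
| $b<a/2$ | $\gamma_n^{-1/2}(\theta_n-\theta^*)$ | $\mathcal N(0,V)$ |
| $b=a/2$ | $\gamma_n^{-1/2}(\theta_n-\theta^*)$ | $\mathcal N(\kappa\sqrt{\gamma_\star}\,\beta,\ V)$ |
| $a/2<b<2a/3$ | $\gamma_n^{-1/2}(\theta_n-\theta^*-\beta_n)$ | $\mathcal N(0,V)$ |
| $b=2a/3$ | $\gamma_n^{-1/2}(\theta_n-\theta^*-\beta_n)$ | $\mathcal N(0,\ V+\gamma_\star^2\kappa^3V_{\rm net})$ |
| $2a/3<b<a$ | $h_n^{-3/2}(\theta_n-\theta^*-\beta_n)$ | $\mathcal N(0,V_{\rm net})$ |

*For $b>a/2$, we have $\beta_n/h_n\to\beta$, and $(\theta_n-\theta^*)/h_n\to\beta$ in probability.*

*Suppose further that $\frac12<a<1$. If $b=a-\frac12$, then $\sqrt n(\bar\theta_n-\theta^*)\Rightarrow\mathcal N(2\gamma_\star\kappa\beta,V')$. If $b>a-\frac12$, then $(\bar\theta_n-\theta^*)/h_n\to\beta/(1-a+b)$ in probability.*

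The proof is in Appendix E. The two thresholds have a simple origin. Agents drift apart by order $h_n$, and their unequal curvatures turn this disagreement into a force of order $h_n$ on the average. The mean of the force creates a bias of order $h_n$. Its random part is averaged over about $1/h_n$ aggregations, which leaves order $h_n^{3/2}$. These two quantities reach $\sqrt{\gamma_n}$ at $b=a/2$ and $b=2a/3$, respectively.

**Remark 2.** The conditions in Theorem 3.2(i) and (iii) are sharp for $\theta_n$ and $\bar\theta_n$ on *every* i.i.d. network with $N\ge2$. Take $d=1$ and any $g\ne0$ with zero sum. Then $z=(I+Q)(I-Q)^{-1}g$ is nonzero and has zero sum. The losses $f_i(\theta)=g_i\theta+\frac12(H+\varepsilon z_i)\theta^2$ are strongly convex for small $\varepsilon>0$. They give $\mathcal Hz=\varepsilon\|z\|^2/N$, so $\beta\neq0$.

**Remark 3.** The sampling strategies enter only through $U$. The gain from efficient sampling found in [1] is therefore a leading-order effect up to $K\asymp\gamma_n^{-1/2}$. Beyond that scale, if $\beta\ne0$, the leading error is the same for all sampling strategies.

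## 4 An Exactly Solvable Example

Suppose each scheduled aggregation succeeds with probability $p\in(0,1]$. Thus $W_{n_l}=J$ with probability $p$, and $W_{n_l}=I$ otherwise. Then $Q=(1-p)(I-J)$ and $S=Mg$, where $M$ is geometric on $\{1,2,\dots\}$ with $\mathbb EM^2=(2-p)/p^2$. Hence

$$\beta=\frac{2-p}{2p}H_{[a-b]}^{-1}\mathcal Hg,\qquad\Sigma=\frac{(1-p)(2-p)}{p^3}(\mathcal Hg)(\mathcal Hg)^T.$$

Both transitions occur when $p<1$ and $\mathcal Hg\ne0$. The deterministic matrix $pJ+(1-p)I$ gives the same $\beta_n$, but $\Sigma=0$. Thus two networks with the same mean matrix have different limit laws exactly from $b=2a/3$ onward.

## 5 Conclusion

For heterogeneous agents, the network-independent CLT of UD-SGD holds up to communication intervals of order $\gamma_n^{-1/2}$ and in general no further. The mean communication matrix enters the limit at that scale. The randomness of the matrices enters at the scale $\gamma_n^{-2/3}$.

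## References

[1] J. Hu, Y.-T. Ma, D. Y. Eun. Does worst-performing agent lead the pack? Analyzing agent dynamics in unified distributed SGD. NeurIPS 2024. arXiv:2409.17499.

[2] X. Li, J. Liang, X. Chang, Z. Zhang. Statistical estimation and inference via local SGD in federated learning. arXiv:2109.01326.

[3] I. Levin, M. Shuklin, E. Moulines, P. Mangold, S. Samsonov. Gaussian approximation and multiplier bootstrap for federated linear stochastic approximation. arXiv:2605.19629.

[4] J. Gu, S. X. Chen. Statistical inference for decentralized federated learning. Ann. Statist. 52(6):2931–2955, 2024.

[5] S. Bonnerjee, S. Karmakar, W. B. Wu. Sharp Gaussian approximations for decentralized federated learning. NeurIPS 2025.

[6] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of federated averaging and federated Richardson–Romberg. arXiv:2412.01389.

[7] L. Versini, P. Mangold, A. Dieuleveut. Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021.

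[8] G. Morral, P. Bianchi, G. Fort. Success and failure of adaptation-diffusion algorithms with decaying step size in multiagent networks. IEEE Trans. Signal Process., 2017.

[9] X. Li, Q. Lei, W. B. Wu. Beyond Gaussian calibration: local inference in decentralized SGD. arXiv:2611.28370.

[10] P. Bianchi, G. Fort, W. Hachem. Performance of a distributed stochastic approximation algorithm. IEEE Trans. Inf. Theory, 2013.

[11] V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, S. Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. arXiv:2110.14427.

[12] G. Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. ESAIM Probab. Stat., 2015.

[13] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[14] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.

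[15] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

## A Basic Estimates

In all proofs we take $\theta^*=0$ and put $t_n=\sum_{k\le n}\gamma_k$. Constants $C$ may change from line to line. The notation $O(n^{-\infty})$ means $O(n^{-m})$ for every $m$.

**The envelope.** The sequence $h_n$ is nonincreasing. The sequence $h_n/\gamma_n$ is nondecreasing and is at least $\max_{m\le n}K_{\tau_m}$.

Suppose $s_n$ is eventually nonincreasing and $s_n/\gamma_n$ eventually increases to infinity. Splitting the supremum defining $h_n$ at $m=n$ gives

$$\limsup_n h_n/s_n=\limsup_n\gamma_nK_{\tau_n}/s_n.$$

So $h_n\log n\to0$. The interval conditions in Theorem 3.2(i) and (iii) become $h_n=o(\sqrt{\gamma_n})$ and $h_n=o(n^{-1/2})$. Under Assumption 3.A, $h_n\sim\gamma_\star\kappa n^{b-a}$.

**Disagreement.** Put $\Phi_{n,k}=W_n\cdots W_k(I-J)$, so that $\|\Phi_{n,k}\|\le1$. If $\mathbf v_n=W_n(\mathbf v_{n-1}-\gamma_n\mathbf a_n)$, then for $m<n$,

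$$\langle\mathbf v_n\rangle=\langle\mathbf v_{n-1}\rangle-\gamma_n\langle\mathbf a_n\rangle,\qquad\mathbf v_n^\perp=\Phi_{n,m+1}\mathbf v_m^\perp-\sum_{k=m+1}^n\gamma_k\Phi_{n,k}\mathbf a_k.\tag{4}$$

Let $\#[k,n]$ be the number of aggregations in $[k,n]$. Put $q=\lambda^{1/4}$ and $\ell_n=\lceil\sqrt{h_n\log n}/\gamma_n\rceil$. Then $\gamma_n\ell_n\to0$ and $\ell_n=o(n)$.

**Lemma A.1.** *We have*

$$\|\Phi_{n,k}\|_4\le Cq^{\#[k,n]}\le Cq^{(n-k)\gamma_n/h_n}.$$

*These bounds are $O(n^{-\infty})$ uniformly in $k\le n-\ell_n$. For bounded $s_k\ge0$,*

$$\sum_{k\le n}\gamma_kq^{\#[k,n]}s_k\le Ch_n\max_{n-\ell_n<k\le n}s_k+O(n^{-\infty}).$$

*Proof.* Each aggregation multiplies the expected squared norm of a zero-sum vector by at most $\lambda$. Hence $\mathbb E\|\Phi_{n,k}\|^4\le\mathbb E\|\Phi_{n,k}\|^2\le N\lambda^{\#[k,n]}$.

The range $[k,n]$ meets at most $\#[k,n]+1$ communication intervals, each of length at most $h_n/\gamma_n$. This gives the second inequality. The next claim holds because $\ell_n\gamma_n/(h_n\log n)\to\infty$. For the last claim, use $\gamma_k\le C\gamma_n$ when $k>n-\ell_n$ and sum a geometric series. ∎

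**The linear filter.** Put

$$\Gamma_{n,k}=\prod_{j=k+1}^n(I-\gamma_jH),\qquad\rho_{n,k}=e^{-\mu(t_n-t_k)},\qquad\mathcal L_n(x)=\sum_{k=1}^n\gamma_k\Gamma_{n,k}x_k.$$

Then $\|\Gamma_{n,k}\|\le C\rho_{n,k}$.

**Lemma A.2.** *Let $c$ be admissible. For some $\delta>0$,*

$$(n/k)^c\rho_{n,k}\le Ce^{-\delta(t_n-t_k)}\qquad(1\le k\le n).\tag{5}$$

*If $s_n=O(n^{-c})$, then $\sum_k\gamma_k\rho_{n,k}s_k=O(n^{-c})$ and $\sum_k\gamma_k\rho_{n,k}^2s_k^2=O(n^{-2c})$. The same holds with $o$ in place of $O$. Moreover,*

$$\sum_k\gamma_k(n/k)^c\,\Gamma_{n,k}\to H_{[c]}^{-1},\qquad\sum_k\gamma_k(n/k)^{2c}\,\Gamma_{n,k}A\Gamma_{n,k}\to\mathcal V_c(A).\tag{6}$$

*Proof.* We have $(n/(n-1))^c=1+\gamma_n(\mathbb 1_{\{a=1\}}c/\gamma_\star+o(1))$, which gives (5). The weights $\gamma_ke^{-\delta(t_n-t_k)}$ have bounded sums and tend to zero for fixed $k$. This gives the $O$ and $o$ statements.

Each sum in (6) satisfies a recursion $x_n=x_{n-1}-\gamma_n((\mathcal M+o(1))x_{n-1}-A)$. For the first sum, $A=I$ and $\mathcal Mx=H_{[c]}x$. For the second, $\mathcal Mx=H_{[c]}x+xH_{[c]}$. In both cases $\mathcal M$ is positive definite, so $x_n\to\mathcal M^{-1}A$. ∎

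**The Poisson equation.** We use the classical device of [13]. Let $P_i$ be the transition matrix of chain $i$. If $\pi_i(\phi)=0$, then $\varphi=(I-P_i+\mathbf 1\pi_i^T)^{-1}\phi$ solves $\varphi-P_i\varphi=\phi$. Therefore

$$\phi(X^i_k)=\big[\varphi(X^i_k)-P_i\varphi(X^i_{k-1})\big]+\big[P_i\varphi(X^i_{k-1})-P_i\varphi(X^i_k)\big].$$

Apply Burkholder's inequality to the first bracket and summation by parts to the second. For deterministic linear maps $A_k$ and $p\ge2$, this gives

$$\Big\|\sum_{k=j}^nA_k\phi(X_k^i)\Big\|_p\le C_p\Big[\Big(\sum_{k=j}^n\|A_k\|^2\Big)^{1/2}+\sum_{k=j}^{n-1}\|A_{k+1}-A_k\|\Big].\tag{7}$$

**Lemma A.3.** *Let $(\Delta_k)$ be martingale differences for a filtration $(\mathcal F_k)$, and let $(A_{n,k})$ be a triangular array of deterministic matrices. Suppose that $\sum_k\mathbb E\|A_{n,k}\Delta_k\|^4\to0$, and that $\sum_k\operatorname{Cov}(A_{n,k}\Delta_k\mid\mathcal F_{k-1})$ converges in probability to a constant matrix $\Omega$. Then $\sum_kA_{n,k}\Delta_k\Rightarrow\mathcal N(0,\Omega)$, also conditionally on any event in $\mathcal F_\infty$ of positive probability.*

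*Proof.* The unconditional statement is the martingale CLT [15, Corollary 3.1] with the Cramér–Wold device. For an event in $\mathcal F_m$, discard the first $m$ terms, which are negligible, and apply the same theorem under the conditional law. Such events approximate every event in $\mathcal F_\infty$. ∎

## B Proof of Theorem 3.1

We use the time windows of the ODE method. The main step compares the disagreement with $G(\theta_n)$ before either is known to be bounded.

Fix a small rational $T\in(0,1]$. Let $m_0=0$, and let $m_{j+1}$ be the first $n$ with $t_n-t_{m_j}\ge T$. Then $t_{m_{j+1}}-t_{m_j}\to T$ and $m_{j+1}=O(m_j)$. Almost surely, for all $i$ and $x$,

$$\|\Phi_{m_{j+1},m_j+1}\|\to0,\qquad\sum_{m_j<k\le m_{j+1}}\gamma_k\big(\mathbb 1\{X^i_k=x\}-\pi_i(x)\big)\to0.\tag{8}$$

To see this, note that $(m_{j+1}-m_j-1)\gamma_{m_{j+1}}$ is eventually bounded away from zero. By Lemma A.1 and $h_n\log n\to0$, the first quantity has $L^4$ norm $O(j^{-\infty})$. By (7), the second has $L^p$ norm $O(j^{-a/2})$ for every $p$. The Borel–Cantelli lemma gives (8).

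Fix a path on which (8) holds for every rational $T$. Below, $j$ is large, depending on $T$ and the path. The constants do not depend on $T$ or $j$.

Put $G_j=G(\theta_{m_j})$ and $z_j=\|\Theta^\perp_{m_j}\|$. The matrices $W_n$ have norm one and fix $\mathbf 1\otimes\theta_{m_j}$. So $\delta_n=\|\Theta_n-\mathbf 1\otimes\theta_{m_j}\|$ satisfies $\delta_n\le(1+L\gamma_n)\delta_{n-1}+\sqrt N\gamma_nG_j$. Hence

$$\delta_n\le C(z_j+TG_j)\qquad(m_j\le n\le m_{j+1}).\tag{9}$$

All gradients used in the window therefore have norm at most $C(z_j+G_j)$. By (4), (8) and the Lipschitz property of $G$,

$$z_{j+1}\le C_1T(z_j+G_j),\qquad|G_{j+1}-G_j|\le C_1T(z_j+G_j).$$

Take $C_1T\le1/4$. If $z_j>G_j$, then $z_{j+1}\le z_j/2$. Since $G\ge1$, some large $j$ has $z_j\le G_j$. For such a $j$ we get $G_{j+1}\ge G_j/2$, and so $z_{j+1}\le4C_1TG_{j+1}\le G_{j+1}$. By induction and (9), for all large $j$,

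$$\|\Theta_n-\mathbf 1\otimes\theta_{m_j}\|\le CTG_j\qquad(m_j\le n\le m_{j+1}).\tag{10}$$

Letting $T\to0$ proves (i).

By (8) and (10), $\theta_{m_{j+1}}-\theta_{m_j}=-T\nabla f(\theta_{m_j})+O(T^2G_j)$. Since $f$ is $L$-smooth,

$$f(\theta_{m_{j+1}})\le f(\theta_{m_j})-T\|\nabla f(\theta_{m_j})\|^2+C_2T^2G_j^2.\tag{11}$$

For (ii), take $C_2\Lambda^2T\le1$. A window starting outside the ball does not increase $f$. A window starting inside the ball ends in a fixed bounded set. So $f(\theta_{m_j})$ is bounded above, and coercivity together with (10) proves (ii).

For (iii), $G(\theta_n)$ is now bounded, so $\theta_n$ and $f(\theta_n)$ move by $O(T)$ within a window. Suppose that $\liminf f(\theta_n)<\limsup f(\theta_n)$. Choose a nondegenerate closed interval strictly between these numbers that contains no critical value. On its compact preimage, $\|\nabla f\|$ is bounded away from zero.

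For small $T$, the sequence $f(\theta_{m_j})$ cannot jump over this interval, and by (11) it decreases while inside it. It therefore cannot cross the interval upward infinitely often, which is a contradiction.

So $f(\theta_n)$ converges, and (11) gives $\limsup\|\nabla f(\theta_n)\|=O(\sqrt T)$. Hence $\nabla f(\theta_n)\to0$. Since $\theta_n-\theta_{n-1}\to0$ and there are finitely many critical points, $\theta_n$ converges to one of them. Part (i) completes the proof. ∎

## C Proof of Theorem 3.2

### C.1 The sampling noise

By Egorov's theorem, there are events $B\subset\mathcal E$, with $\mathbb P(\mathcal E\setminus B)$ arbitrarily small, on which $\|\Theta_n\|\le\epsilon_n$ for all $n$. Here $\epsilon_n\to0$ is deterministic. Fix such a $B$ and put $\|x\|_{B,p}=\|x\mathbb 1_B\|_p$. Constants may depend on $B$. A bound $o(s_n)$ in this seminorm for every such $B$ implies $o_P(s_n)$ conditionally on $\mathcal E$.

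Let $\zeta^i_k=\nabla F_i(\theta^i_{k-1},X^i_k)-\nabla f_i(\theta^i_{k-1})$. Let $\varphi_i(\theta,\cdot)$ be the Poisson solution for $\nabla F_i(\theta,\cdot)-\nabla f_i(\theta)$. It is Lipschitz in $\theta$. Following [1, 12], write

$$\zeta_k=e_k+\tilde e_k+(\nu_{k-1}-\nu_k)+\xi_k,$$

where

$$\begin{aligned}e^i_k&=\varphi_i(0,X^i_k)-P_i\varphi_i(0,X^i_{k-1}),&\nu^i_k&=P_i\varphi_i(\theta^i_k,X^i_k),\\ \tilde e^i_k&=\varphi_i(\theta^i_{k-1},X^i_k)-\nu^i_{k-1}-e^i_k,&\xi^i_k&=\nu^i_k-P_i\varphi_i(\theta^i_{k-1},X^i_k).\end{aligned}$$

Both $e_k$ and $\tilde e_k$ are martingale differences for $\mathcal F_k=\sigma(X_j,W_j:j\le k)$, and $e_k$ is bounded.

**Lemma C.1.** *We have $\|\Theta_n^\perp\|_{B,4}=O(h_n)$. Suppose that deterministic matrices $A_k$ and numbers $\alpha_k$, for $j\le k\le n$, satisfy*

$$\|A_k\|\le\alpha_k,\qquad\|A_{k+1}-A_k\|+|\alpha_{k+1}-\alpha_k|\le C\gamma_k\alpha_k.$$

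*Then, uniformly in $j$ and $n$,*

$$\Big\|\sum_{k=j}^nA_k(\zeta_k-e_k)\Big\|_{B,4}\le C\Big[\Big(\sum_k\alpha_k^2\epsilon_{k-1}^2\Big)^{1/2}+\max_k\alpha_k+\sum_k\gamma_k\alpha_k\Big].\tag{12}$$

*Proof.* The gradients are bounded on $B$. By (4) and Lemma A.1, $\|\Theta_n^\perp\|_{B,4}\le C\sigma_n$, where $\sigma_0=1$ and

$$\sigma_n=q^{\#[1,n]}+\sum_{k\le n}\gamma_kq^{\#[k,n]}=O(h_n).$$

Let $\chi_k$ be the indicator that $k$ is an aggregation time. Then $\sigma_k=q^{\chi_k}(\sigma_{k-1}+\gamma_k)$, so

$$(1-q)\chi_k\sigma_{k-1}\le\sigma_{k-1}-\sigma_k+\gamma_k.$$

On $B$ we have $\|\Theta_k-\Theta_{k-1}\|\le C\gamma_k+2\chi_k\|\Theta_{k-1}^\perp\|$. It follows that

$$\|\xi_k\|_{B,4}\le C(2\gamma_k+\sigma_{k-1}-\sigma_k).$$

The sequence $\sigma_k$ is bounded, and $\nu_k$ is bounded on $B$. Summation by parts now bounds the $\xi$ and $\nu$ contributions by the last two terms of (12).

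On $B$, the vector $\tilde e_k$ equals $\tilde e_k\mathbb 1\{\|\Theta_{k-1}\|\le\epsilon_{k-1}\}$. This is a martingale difference bounded by $C\epsilon_{k-1}$, so Burkholder's inequality gives the first term. ∎

Put $u_n=-\mathcal L_n(\langle e\rangle)$ and $v_n=-\mathcal L_n(\langle\zeta\rangle)$.

**Lemma C.2.** *We have $\|u_n\|_2=O(\sqrt{\gamma_n})$, $\|v_n-u_n\|_{B,2}=o(\sqrt{\gamma_n})$, and*

$$\Big\|\sum_{k\le n}\gamma_k\Phi_{n,k}\zeta_k\Big\|_{B,2}=O(\sqrt{\gamma_nh_n}).\tag{13}$$

*Conditionally on any event in $\mathcal F_\infty$ of positive probability,*

$$\gamma_n^{-1/2}u_n\Rightarrow\mathcal N(0,V),\qquad n^{-1/2}\sum_{k\le n}\langle e_k\rangle\Rightarrow\mathcal N(0,U).$$

*Proof.* By (5) with $c=a/2$,

$$\gamma_k\rho_{n,k}\le C\sqrt{\gamma_n\gamma_k}\,e^{-\delta(t_n-t_k)}.\tag{14}$$

Orthogonality of martingale differences gives the bound on $u_n$. Applying (12) with $\alpha_k=C\gamma_k\rho_{n,k}$ gives the bound on $v_n-u_n$.

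In (13), the terms with $k\le n-\ell_n$ contribute $O(n^{-\infty})$. Split the remaining range into its intersections with the intervals $\mathcal I_l$. On each piece, $\Phi_{n,k}$ is constant in $k$, and there are at most $h_n/\gamma_n$ terms. By (12) and Burkholder's inequality for $e_k$, the sum of $\gamma_k\zeta_k$ over a piece has $\|\cdot\|_{B,4}$ norm $O(\sqrt{\gamma_nh_n})$. Hölder's inequality and the geometric bound on $\|\Phi_{n,k}\|_4$ give (13).

By independence of the chains,

$$\operatorname{Cov}(\langle e_k\rangle\mid\mathcal F_{k-1})=N^{-2}\sum_iR_i(X^i_{k-1}),$$

where $R_i(x)$ is the covariance of $e^i_k$ given $X^i_{k-1}=x$. The partial sums of $e_k^i$ and of $\nabla F_i(0,X_k^i)-\nabla f_i(0)$ differ by $O(1)$, so $\pi_i(R_i)=U_i$.

Apply (7) to $R_i-U_i$ and the maps $M\mapsto\gamma_n^{-1}\gamma_k^2\Gamma_{n,k}M\Gamma_{n,k}$. Their norms are $O(\gamma_ke^{-2\delta(t_n-t_k)})$, and their increments are $O(\gamma_k^2e^{-2\delta(t_n-t_k)})$. So the right side of (7) tends to zero. By (6), the sum of conditional covariances for $\gamma_n^{-1/2}u_n$ tends to $V$ in probability. The fourth-moment condition follows from (14), so Lemma A.3 applies. The same argument with weights $n^{-1/2}$ gives the last limit. ∎

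### C.2 Part (i)

Write

$$\theta_n=\theta_{n-1}-\gamma_n(H\theta_{n-1}+\langle\zeta_n\rangle+r_n),\qquad r_n=\frac1N\sum_i\nabla f_i(\theta^i_{n-1})-H\theta_{n-1}.$$

Uniformly on $B$, we have $\|r_n\|\le o(1)\|\theta_{n-1}\|+L\|\Theta^\perp_{n-1}\|$. Since $H\succ\mu I$, for large $n$,

$$\|\theta_n-v_n\|_{B,2}\le(1-\mu\gamma_n)\|\theta_{n-1}-v_{n-1}\|_{B,2}+\gamma_n\big(o(\sqrt{\gamma_n})+Ch_n\big).$$

Lemma A.2 gives, for $0\le c\le a/2$,

$$h_n=O(n^{-c})\quad\Longrightarrow\quad\|\Theta_n\|_{B,2}=O(n^{-c}).\tag{15}$$

If $h_n=o(\sqrt{\gamma_n})$, it also gives $\|\theta_n-v_n\|_{B,2}=o(\sqrt{\gamma_n})$. By Lemmas C.1 and C.2, the average $\theta_n$ and every $\theta^i_n$ then equal $u_n+o_P(\sqrt{\gamma_n})$. This proves (i).

### C.3 Part (ii)

Suppose $\limsup\sqrt{\gamma_n}K_{\tau_n}>0$. Then there are $\delta>0$ and infinitely many aggregation times $m$ such that $(m,m']$ contains no aggregation, where $m'=m+\lfloor\delta\gamma_m^{-1/2}\rfloor$. Along this sequence, $\gamma_{m'}/\gamma_m\to1$. On $\mathcal E$,

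$$\gamma_m^{-1/2}(\theta^i_{m'}-\theta^i_m)=-\gamma_m^{-1/2}\sum_{m<k\le m'}\gamma_k\big(\nabla F_i(0,X_k^i)+o(1)\big).$$

By (7), this tends in probability to $-\delta\nabla f_i(0)\ne0$. A limit law of $\gamma_n^{-1/2}\theta_n^i$ would thus be invariant under a nonzero translation, which is impossible.

For Remark 1, suppose $\gamma_nK_{\tau_n}\not\to0$ and $\mathbb P(\mathcal E)>0$. Take instead $m'=m+\lfloor\delta/\gamma_m\rfloor$. Then $t_{m'}-t_m$ stays between two positive constants, and $\theta^i_{m'}-\theta^i_m=-(t_{m'}-t_m)\nabla f_i(0)+o_P(1)$. This contradicts $\theta_n^i\to0$.

### C.4 Part (iii)

We use the averaging argument of [14]. Let $\frac12<a<1$. Suppose that

$$x_k=x_{k-1}-\gamma_k(Hx_{k-1}+\langle\zeta_k\rangle+r_k),\qquad\|x_k\|_{B,2}=O(k^{-c}),\quad 0\le c\le a/2.$$

Summation by parts gives $\sum_{k\le n}(x_{k-1}-x_k)/\gamma_k=O(n^{a-c})$. Using (12) with constant weights, we obtain, in $\|\cdot\|_{B,1}$,

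$$H\sum_{k=0}^{n-1}x_k=-\sum_{k=1}^n\langle e_k\rangle-\sum_{k=1}^nr_k+O(n^{a-c})+o(\sqrt n).\tag{16}$$

Take $x_k=\theta_k$ and $c=a/2$, as (15) allows. Then $\|r_k\|_{B,1}\le C(\gamma_k+h_k)=o(k^{-1/2})$. Lemma C.2 completes the proof. ∎

## D Proof of Theorem 3.3

Put $Y_n=(y_n^i)_i$ and $y_n=\langle Y_n\rangle$.

**Lemma D.1.** *The sequence $Y_n$ is bounded by a constant and tends to zero almost surely. If $h_n=O(n^{-c})$ with $0\le c\le a/2$, then $\|Y_n\|_4=O(n^{-c})$.*

*Proof.* The maps $\psi_i(\theta)-H\theta$ are bounded and Lipschitz. So $\|Y_n\|\le(1-\mu\gamma_n)\|Y_{n-1}\|+C\gamma_n$ for large $n$, which gives boundedness.

By (4) and Lemma A.1, $\|Y_n^\perp\|_4=O(h_n)$. By (4) and (8), $\limsup\|Y_n^\perp\|\le CT$ almost surely for every small rational $T$. Hence $Y_n^\perp\to0$. The choice of the ball gives, for large $n$,

$$\|y_n\|\le(1-\mu\gamma_n)\|y_{n-1}\|+C\gamma_n\|Y^\perp_{n-1}\|.$$

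Apply Lemma A.2, first pathwise with exponent $0$ and then in $L^4$ with exponent $c$. ∎

Choose $B$ so that also $\|Y_n\|\le\epsilon_n$ on $B$. The difference $D_n=\Theta_n-Y_n$ satisfies

$$D_n=W_n(D_{n-1}-\gamma_n\Delta_n-\gamma_n\zeta_n),\qquad\Delta_n^i=\nabla f_i(\theta^i_{n-1})-\psi_i(y^i_{n-1}).$$

On $B$, the vectors $\Delta_n$ are bounded. For large $n$, uniformly on $B$,

$$\Delta^i_n=\nabla^2f_i(0)D^i_{n-1}+o(1)\|D^i_{n-1}\|.$$

Let $M_n=1+\max_{1\le k\le n}\gamma_k^{-1/2}\|D_k\|_{B,2}$, and expand $D_n^\perp$ by (4). There are three contributions.

- The noise term is $O(\sqrt{\gamma_nh_n})$, by (13).
- The initial term and the terms $\Delta_k$ with $k\le n-\ell_n$ contribute $O(n^{-\infty})$.
- The remaining terms contribute at most $C\gamma_n\ell_n\sqrt{\gamma_n}M_{n-1}$, because $\|\Phi_{n,k}\|\le1$.

Therefore

$$\|D_n^\perp\|_{B,2}\le o(\sqrt{\gamma_n})M_{n-1}.\tag{17}$$

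Next, $d_n=\langle D_n\rangle$ satisfies $d_n=d_{n-1}-\gamma_n(Hd_{n-1}+\langle\zeta_n\rangle+r_n)$, where $r_n=\langle\Delta_n\rangle-Hd_{n-1}$. On $B$ and for large $n$, we have $\|r_n\|\le o(1)\|d_{n-1}\|+C\|D_{n-1}^\perp\|$. Thus $\|r_n\|_{B,2}\le o(\sqrt{\gamma_n})M_{n-1}$. Since $M_n$ is nondecreasing, Lemma A.2 gives

$$\|d_n-v_n\|_{B,2}=\|\Gamma_{n,0}d_0-\mathcal L_n(r)\|_{B,2}\le o(\sqrt{\gamma_n})M_{n-1}.\tag{18}$$

Together, (17) and (18) yield $\gamma_n^{-1/2}\|D_n\|_{B,2}\le C+o(1)M_{n-1}$. So $M_n$ is bounded. Substituting this back gives

$$\theta^i_n-y^i_n=u_n+o_P(\sqrt{\gamma_n})\qquad\text{for every }i.\tag{19}$$

Lemma C.2 gives the stated limits. If all $\nabla f_i(0)$ vanish, then $Y_n\equiv0$, which gives the last claim. ∎

## E Proof of Theorem 3.4

Write $W^{(l)}=W_{n_l}$ and $\eta_l=\sum_{k\in\mathcal I_l}\gamma_k$. Assumption 3.A gives $n_l/n_{l-1}\to1$, and $\eta_l\sim h_k$ uniformly for $k\in\mathcal I_l$. In particular, $\eta_l\to0$ and $\eta_{l+1}/\eta_l\to1$. So for every $\varepsilon>0$,

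$$\eta_j/\eta_l\le C_\varepsilon(1+\varepsilon)^{|j-l|},\qquad e^{\mu|t_{n_l}-t_{n_j}|}\le C_\varepsilon(1+\varepsilon)^{|j-l|}.\tag{20}$$

These bounds justify dominated convergence in the geometric series below. We also use

$$\Gamma_{n,k}=\Gamma_{n,n_l}+O(\eta_l\rho_{n,k})\qquad(k\in\mathcal I_l,\ n_l\le n).\tag{21}$$

### E.1 Linearization

Let $c=\min(a-b,a/2)$. Lemma D.1 gives $\|Y_n\|_4=O(n^{-c})$. Writing $\psi(Y)=(\psi_i(y^i))_i$, we have

$$Y_n^\perp-Z_n=-\sum_k\gamma_k\Phi_{n,k}\big(\psi(Y_{k-1})-g\big).$$

By Hölder's inequality and Lemma A.1, its $L^2$ norm is $O(h_nn^{-c})=O(n^{-2c})$.

Taylor's formula gives $\langle\psi(Y)\rangle=H\langle Y\rangle+\mathcal HY^\perp+O(\|Y\|^2)$. This holds globally because $\psi$ is Lipschitz. Thus $y_n-w_n=\mathcal L_n(r)$ with $\|r_k\|_2=O(k^{-2c})$.

The exponent $c'=\min(3(a-b)/2,\,a/2)$ is admissible and smaller than $2c$. Lemma A.2 therefore gives $\|y_n-w_n\|_2=o(n^{-c'})$. Combining this with (19),

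$$\theta_n=\beta_n+u_n+(w_n-\beta_n)+o_P\big(\sqrt{\gamma_n}+h_n^{3/2}\big).\tag{22}$$

### E.2 The mean

For $k\in\mathcal I_l$, we have $Z_{k-1}=Z_{n_{l-1}}-(t_{k-1}-t_{n_{l-1}})g$. Also,

$$\mathbb EZ_{n_{l-1}}=-\sum_{j<l}\eta_jQ^{l-j}g=-\eta_l\big(Q(I-Q)^{-1}g+o(1)\big).$$

Since $K_l\to\infty$,

$$\sum_{k\in\mathcal I_l}\gamma_k(t_{k-1}-t_{n_{l-1}})=\tfrac12\Big(\eta_l^2-\sum_{k\in\mathcal I_l}\gamma_k^2\Big)\sim\tfrac12\eta_l^2.$$

With $\bar z=\frac12(I+Q)(I-Q)^{-1}g$, it follows that $\sum_{k\in\mathcal I_l}\gamma_k\mathbb EZ_{k-1}=-\eta_l^2(\bar z+o(1))$.

Insert this into $\beta_n=-\sum_k\gamma_k\Gamma_{n,k}\mathcal H\,\mathbb EZ_{k-1}$, using (21) and $\mathbb EZ_{k-1}=O(h_k)$. The last, possibly incomplete, interval contributes $O(h_n^2)$. We obtain

$$\beta_n=\sum_k\gamma_kh_k\Gamma_{n,k}\mathcal H\bar z+\sum_k\gamma_k\rho_{n,k}\,o(h_k)+O(h_n^2).$$

By Lemma A.2, $\beta_n/h_n\to\beta$ whenever $a-b$ is admissible. This includes the cases $b\ge a/2$ and $a<1$. If $b<a/2$, the same lemma gives $\beta_n=o(\sqrt{\gamma_n})$.

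### E.3 The network fluctuations

As in [8], we treat the disagreement as a random affine recursion. Put $S_l=\eta_lg-Z_{n_{l-1}}$. Then $Z_{n_l}=-W^{(l)}S_l$ and

$$S_l=\sum_{s=0}^{l-1}\eta_{l-s}W^{(l-1)}\cdots W^{(l-s)}g,\qquad\|S_l\|_4=O(\eta_l).$$

The vectors $\Xi_l=(W^{(l)}-\bar W)S_l$ are martingale differences for the filtration of the matrices. The centered vectors $\tilde Z_l=Z_{n_l}-\mathbb EZ_{n_l}$ satisfy $\tilde Z_l=Q\tilde Z_{l-1}-\Xi_l$. Also, $Z_{k-1}-\mathbb EZ_{k-1}=\tilde Z_{\tau_k-1}$. Therefore

$$w_n-\beta_n=\sum_{j<\tau_n}A_{n,j}\Xi_j,\qquad A_{n,j}=\sum_{s\ge0}\Big(\sum_{k\in\mathcal I_{j+1+s},\,k\le n}\gamma_k\Gamma_{n,k}\Big)\mathcal HQ^s.$$

By (20), the inner sum has norm at most $C_\varepsilon(1+\varepsilon)^{2s}\eta_j\rho_{n,n_j}$. For fixed $s$ with $j+1+s<\tau_n$, it equals $\eta_j\Gamma_{n,n_j}+o(\eta_j\rho_{n,n_j})$ as $j\to\infty$, uniformly in $n$. Since $\|Q\|<1$, we get $\|A_{n,j}\|\le C\eta_j\rho_{n,n_j}$ and

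$$A_{n,j}=\eta_j\Gamma_{n,n_j}\mathcal H(I-Q)^{-1}+o(\eta_j\rho_{n,n_j})\quad\text{as }\min(j,\tau_n-j)\to\infty.\tag{23}$$

In particular,

$$\|w_n-\beta_n\|_2^2\le C\sum_{j<\tau_n}\eta_j^4\rho_{n,n_j}^2\le C\sum_{k\le n}\gamma_kh_k^3\rho_{n,k}^2.\tag{24}$$

If $b<2a/3$, then $h_k^3=o(\gamma_k)$, so (24) is $o(\gamma_n)$.

Now let $b\ge2a/3$, so that $3(a-b)/2$ is admissible. By (5),

$$p_{n,j}:=h_n^{-3}\eta_j^4\rho_{n,n_j}^2\le C\eta_je^{-2\delta(t_n-t_{n_j})}.$$

Hence $\sum_jp_{n,j}=O(1)$ and $\max_jp_{n,j}\to0$. We apply Lemma A.3 to $h_n^{-3/2}(w_n-\beta_n)$. The sum of fourth moments is $O(\sum_jp_{n,j}^2)=o(1)$. The sum of conditional covariances is

$$h_n^{-3}\sum_{j<\tau_n}A_{n,j}\Psi(S_j)A_{n,j}^T,\qquad\Psi(x)=\mathbb E\big[(W_0'-\bar W)xx^T(W_0'-\bar W)^T\big].\tag{25}$$

For $j\ge m$, let $S_j^{[m]}=\sum_{s<m}W^{(j-1)}\cdots W^{(j-s)}g$. By (20) and Lemma A.1,

$$\limsup_j\|S_j/\eta_j-S_j^{[m]}\|_4\le Cq^m.$$

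So replacing $\Psi(S_j)$ by $\eta_j^2\Psi(S_j^{[m]})$ changes (25) by at most $Cq^m+o(1)$ in $L^1$. The matrices $\Psi(S_j^{[m]})$ are bounded, identically distributed and $m$-dependent. Replacing them by their mean costs $C_m(\sum_jp_{n,j}^2)^{1/2}=o(1)$ in $L^2$.

Letting $m\to\infty$, we may thus replace $\Psi(S_j)$ in (25) by $\eta_j^2\mathbb E\Psi(S)$. By (23) and (21), up to $o_P(1)$ the sum (25) equals

$$h_n^{-3}\sum_{j<\tau_n}\eta_j^4\Gamma_{n,n_j}\Sigma\Gamma_{n,n_j}=h_n^{-3}\sum_{k\le n}\gamma_kh_k^3\Gamma_{n,k}\Sigma\Gamma_{n,k}+o(1).$$

This tends to $V_{\rm net}$ by (6). Hence $h_n^{-3/2}(w_n-\beta_n)\Rightarrow\mathcal N(0,V_{\rm net})$, conditionally on any positive-probability event determined by the matrices.

### E.4 The last iterate

The vector $u_n$ depends only on the chains, and $w_n$ depends only on the matrices. Condition on the intersection of an event of the chains with an event of the matrices. The two vectors remain independent, so for $b\ge2a/3$ their normalized versions converge jointly to independent Gaussians. Finite disjoint unions of such intersections approximate $\mathcal E$. The joint limit therefore also holds conditionally on $\mathcal E$.

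Finally,

$$h_n/\sqrt{\gamma_n}\sim\kappa\sqrt{\gamma_\star}\,n^{b-a/2},\qquad h_n^3/\gamma_n\sim\gamma_\star^2\kappa^3n^{3b-2a}.$$

All statements about $\theta_n$ now follow from (22).

### E.5 Time averages

Let $\frac12<a<1$ and $b\ge a-\frac12$, so that $\sqrt n=O(nh_n)$. By Section E.2 and (24), $\|w_n-h_n\beta\|_2=o(h_n)$.

Apply (16) to $x_k=\theta_k-w_k$ with $c=\min(a-b,a/2)$, as (15) allows. The remainder is

$$r_k=\mathcal H(\Theta^\perp_{k-1}-Z_{k-1})+O(\|\Theta_{k-1}\|^2).$$

By (4),

$$\Theta_n^\perp-Z_n=\Phi_{n,1}\Theta_0-\sum_k\gamma_k\Phi_{n,k}\big((\nabla f_i(\theta^i_{k-1}))_i-g\big)-\sum_k\gamma_k\Phi_{n,k}\zeta_k.$$

On $B$, the gradient difference in the middle term has norm at most $L\epsilon_{k-1}$. Lemma A.1, (13) and $\gamma_n=o(h_n)$ therefore give $\|\Theta_n^\perp-Z_n\|_{B,2}=o(h_n)$. By (15), $\|\Theta_k\|_{B,2}^2=O(\gamma_k+h_k^2)=o(h_k)$. Thus $\|r_k\|_{B,1}=o(h_k)$.

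We also have $n^{a-c}=o(nh_n)$ and $\sum_{k\le n}h_k\sim nh_n/(1-a+b)$. So (16) gives

$$\bar\theta_n=\frac{h_n\beta}{1-a+b}-H^{-1}\frac1n\sum_{k\le n}\langle e_k\rangle+o_P(h_n).$$

Lemma C.2 gives both statements about $\bar\theta_n$. ∎

## F Limitations

The results are asymptotic, with $N$ and $d$ fixed and finite state spaces. Unlike [3, 5], they give no rate for the Gaussian approximation. Boundedness is proved only under the growth condition of Theorem 3.1(ii), although the conditional limit theorems do not need that condition. The centerings $y_n^i$ and $\beta_n$ depend on unknown problem data and would have to be estimated for inference.
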